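\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\begin{document}
\def\O{\Omega}
\def\G{\Gamma}
\def\p{\partial}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\bK{\mathbb{K}}
\def\cT{\mathcal{T}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\ep{\epsilon}
\def\Div{\mathop{\rm div}}
\def\tn{|\!|\!|}

\title[Dirichlet Boundary Control with Rough Coefficients]
{Dirichlet Boundary Control with Rough Coefficients: Failure of Standard Finite Element Methods and a Convergent Multiscale Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a linear-quadratic elliptic Dirichlet boundary control problem with an $L_2$ control cost and Lipschitz control bounds on a polyhedral domain. We construct a continuous coefficient matrix for which the problem is well posed and standard finite element methods converge to a wrong limit. No deterministic method that uses finitely many bounded linear functionals of the coefficient matrix at each step converges for all continuous coefficients. We also give a multiscale method, which uses exact integrals of the squared coefficients, that converges for all symmetric, uniformly elliptic, bounded measurable coefficients. Up to fine mesh errors that tend to zero, its error with $N$ coarse unknowns is $O(N^{-1/4})$ in three dimensions and $O(N^{-1/2}\ln N)$ in two. Apart from the logarithm, no linear space independent of the target approximates the optimal states at a better worst case rate.
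\end{abstract}
\maketitle

\section{Introduction}
Consider a bounded Lipschitz polyhedral domain $\O\subset\R^d$ ($d=2,3$) with boundary $\G$, data $f,y_d\in L_2(\O)$, a weight $\gamma>0$, two Lipschitz functions $\phi_1\leq\phi_2$ on $\G$, and the bilinear form
\begin{equation*}
 a(y,z)=\int_\O \big(A\nabla y\cdot\nabla z+\kappa yz\big)\,dx.
\end{equation*}
The function $\kappa\in L_\infty(\O)$ is nonnegative. The matrix $A(x)$ is rough: it is only known to be symmetric and measurable, with eigenvalues in an interval $[\alpha,\beta]\subset(0,\infty)$.

The Dirichlet boundary control problem is to minimize
\begin{equation}\label{eq:J}
 J(y,u)=\frac12\big[\|y-y_d\|_{L_2(\O)}^2+\gamma\|u\|_{L_2(\G)}^2\big]
\end{equation}
over the set $\bK$ of pairs $(y,u)\in H^1(\O)\times H^{1/2}(\G)$ that satisfy
\begin{equation*}
 a(y,z)=\int_\O fz\,dx\quad\forall\,z\in H^1_0(\O),\qquad
 y=u\ \text{ and }\ \phi_1\leq u\leq\phi_2\ \text{ on }\G.
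\end{equation*}

\begin{remark}\rm
The minimum need not be attained in $\bK$. However, all minimizing sequences have the same limit $(\bar y,\bar u)$ in $L_2(\O)\times L_2(\G)$, and we call this pair the solution. It is the usual solution whenever the ultra weak formulation of the state equation is well posed for $u\in L_2(\G)$ (cf. Section~\ref{sec:Continuous}).
\end{remark}

For the Laplacian, finite element error estimates are known on convex polygons \cite{CR,MRV}, smooth domains \cite{DGH}, general polygons \cite{AMPR} and convex polyhedra \cite{PV}. A recent nonconforming method can be found in \cite{CS}. These analyses rely on regularity of the adjoint state beyond $H^1(\O)$. For rough coefficients, multiscale methods have been analyzed for distributed control \cite{CZLZ,BGS} and for boundary value problems with given Dirichlet data in $H^{1/2}(\G)$ \cite{HM}.

Brenner and Sung \cite{BS} treated Neumann boundary control with rough coefficients. They showed that the standard $P_1$ method always converges, and they bounded the error of a multiscale method in terms of the error of the standard method on a fine mesh. They singled out Dirichlet control as a harder problem, because the state equation is ultra weak and the adjoint state is only in $H^1(\O)$. We take up this problem and prove the following.
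\begin{enumerate}
\item On every $\O$ there is a problem with continuous $A$ whose optimal control is that of the Laplacian and is nonzero, while the controls computed by standard conforming methods converge to zero. This holds for every polynomial degree and all shape regular meshes with at most algebraic grading (Theorem~\ref{thm:Wrong}).
\item No deterministic method that reads $A$ through finitely many bounded linear functionals at each step converges for all well posed problems with continuous $A$, even if it is adaptive (Theorem~\ref{thm:NoMethod}).
\item A multiscale method whose fine mesh is selected by an estimator involving exact integrals of $A^2$ and $\kappa^2$ converges for every rough $A$. On a quasi-uniform coarse mesh its error is $O(H^{1/2})$ plus fine mesh errors that tend to zero. With $N$ graded coarse cells the first term becomes $O(N^{-1/4})$ for $d=3$ and $O(N^{-1/2}\ln N)$ for $d=2$ (Theorem~\ref{thm:MS}).
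\item For some continuous $A$, no $N$-dimensional space approximates the optimal states for all targets $0\leq y_d\leq1$ with an error smaller than $cN^{-1/(2d-2)}$ (Theorem~\ref{thm:Width}).
\end{enumerate}
The first result should be compared with the examples of Babu\v ska and Osborn \cite{BO} for boundary value problems, where convergence is arbitrarily slow but the limit is correct.

Our arguments draw on several known ideas. Elliptic measures that are singular with respect to $ds$ were discovered in \cite{CFK,MM}. The appendix adapts the Riesz product idea of \cite{MM} and uses the Hellinger integral as in \cite{Kakutani}. The invariance of boundary data under a change of variables is an observation of Tartar (cf. \cite{KV}), and our notion of a method follows \cite{SCI}. The discrete problem combines the discrete transposition of \cite{Berggren} with a test space of orthogonal decomposition type \cite{MP,Owhadi}. The estimator is a functional majorant in the sense of \cite{Repin}, and Caccioppoli's inequality is used for approximation as in \cite{BH}.

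Sections~\ref{sec:Continuous} and \ref{sec:Discrete} describe the continuous and discrete problems. Section~\ref{sec:Analysis} contains an abstract error estimate, which is applied to rough coefficients in Section~\ref{sec:Rough}. The negative results are proved in Section~\ref{sec:Negative}, and Section~\ref{sec:Conclusions} has closing comments. The boundary layers behind the negative results are built in Appendix~\ref{app:Layer}.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\O)$, and add the subscript $\G$ for $L_2(\G)$. Matrices carry the spectral norm $|\cdot|$. We set $\delta(x)={\rm dist}(x,\G)$, $\O_\tau=\{x\in\O:\delta(x)<\tau\}$ and $\Lambda=\max_i\|\phi_i\|_{L_\infty(\G)}$. The positive constants $C$ and $c$ may change from line to line.

\section{The Continuous Problem}\label{sec:Continuous}
For $g\in L_2(\O)$ and $u\in H^{1/2}(\G)$, define $Gg\in H^1_0(\O)$ and $Su\in H^1(\O)$ by $Su=u$ on $\G$ and
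\begin{equation*}
 a(Gg,z)=(g,z),\qquad a(Su,z)=0\qquad\forall\,z\in H^1_0(\O).
\end{equation*}
The state generated by $u$ is $y(u)=Gf+Su$. We write $S_A$ when the coefficient matters, and $Sv$ for $S(v|_\G)$. By the maximum principle \cite[Theorem~8.1]{GT}, $S$ preserves nonnegativity and
\begin{equation}\label{eq:Max}
 \|Su\|_{L_\infty(\O)}\leq\|u\|_{L_\infty(\G)}.
\end{equation}
Testing with $v-Sv\in H^1_0(\O)$ gives
\begin{equation}\label{eq:Residual}
 \|v-Sv\|_{H^1(\O)}\leq C_\O\,\alpha^{-1}
 \sup_{0\neq z\in H^1_0(\O)}\frac{a(v,z)}{\|\nabla z\|}\qquad\forall\,v\in H^1(\O).
\end{equation}

Equip $L_2(\O)\times L_2(\G)$ with the norm $\tn(y,u)\tn=(\|y\|^2+\gamma\|u\|_\G^2)^{1/2}$, and let $(\bar y,\bar u)$ be the projection of $(y_d,0)$ onto the closure $\overline\bK$ of the convex set $\bK$. Then $J(\bar y,\bar u)=\inf_\bK J$ and
\begin{equation}\label{eq:VI}
 (\bar y-y_d,y-\bar y)+\gamma(\bar u,u-\bar u)_\G\geq0\qquad\forall\,(y,u)\in\overline\bK.
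\end{equation}
Let $\Pi v=\max(\phi_1,\min(\phi_2,v))$.

\begin{lemma}\label{lem:MinSeq}
Every minimizing sequence for \eqref{eq:J} converges to $(\bar y,\bar u)$, and there is a minimizing sequence whose controls are Lipschitz.
\end{lemma}
\begin{proof}
By \eqref{eq:VI} we have $\tn(y-\bar y,u-\bar u)\tn^2\leq2[J(y,u)-J(\bar y,\bar u)]$ on $\bK$, which is the first claim. Extend $\phi_1\leq\phi_2$ to ordered Lipschitz functions on $\bar\O$, so that $\Pi$ is continuous on $H^1(\O)$. If $(y,u)\in\bK$ and $v_n\in C^\infty(\bar\O)$ converges to $y$ in $H^1(\O)$, then the traces of $\Pi v_n$ are admissible Lipschitz controls that converge to $u$ in $H^{1/2}(\G)$.
\end{proof}

We call $A$ \emph{regular} if $\|Su\|\leq C\|u\|_\G$ for all $u\in H^{1/2}(\G)$, and we denote the best constant by $\|S_A\|$. In that case $S$ extends to the ultra weak solution operator on $L_2(\G)$, and $\overline\bK$ is the usual feasible set $\{(y(u),u):u\in L_2(\G),\ \phi_1\leq u\leq\phi_2\}$. The Laplacian is regular on every bounded Lipschitz domain (cf. \cite[Chapter~5]{Necas}).

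The optimality condition below shows what is different in general. Let $\bar p=G(\bar y-y_d)$ be the adjoint state. Its conormal derivative is the functional
\begin{equation*}
 v\mapsto a(v,\bar p)-(\bar y-y_d,v)=-(\bar y-y_d,Sv).
\end{equation*}
By \eqref{eq:Max} it is represented on Lipschitz functions by a finite signed measure $\nu$ on $\G$. Let $\nu=\nu_a\,ds+\nu_s$ be the Lebesgue decomposition.

\begin{theorem}\label{thm:KKT}
We have $\bar u=\Pi(\nu_a/\gamma)$. Every minimizing sequence of Lipschitz controls $u_n$ satisfies
\begin{equation*}
 \int_\G(\phi_2-u_n)\,d\nu_s^++\int_\G(u_n-\phi_1)\,d\nu_s^-\longrightarrow0.
\end{equation*}
\end{theorem}
\begin{proof}
Let $\lambda=\gamma\bar u\,ds-\nu$. For an admissible Lipschitz $u$, the integral $\int_\G(u-u_n)\,d\lambda$ converges to the left side of \eqref{eq:VI} with $y=y(u)$. By the regularity of $\lambda^\pm$, the infimum of $\int_\G u\,d\lambda$ over such $u$ is $\int_\G\phi_1\,d\lambda^+-\int_\G\phi_2\,d\lambda^-$. Hence
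\begin{equation*}
 \int_\G(u_n-\phi_1)\,d\lambda^++\int_\G(\phi_2-u_n)\,d\lambda^-\longrightarrow0.
\end{equation*}
Both integrands are nonnegative. The singular parts give the second claim. The absolutely continuous parts show that $\bar u=\phi_1$ where $\gamma\bar u>\nu_a$ and $\bar u=\phi_2$ where $\gamma\bar u<\nu_a$.
\end{proof}

Thus a control can act on the state, at no cost, through a set of surface measure zero.

\section{The Discrete Problem}\label{sec:Discrete}
Let $\cT_\rho$ and its refinement $\cT_h$ belong to a nested shape regular sequence of triangulations of $\O$ whose mesh sizes tend to zero. Let $V_h$ be the $P_1$ space on $\cT_h$ and $V_h^0=V_h\cap H^1_0(\O)$. The control space $W_\rho$ consists of the traces of the $P_1$ functions on $\cT_\rho$. It has nodes $\xi_i$ and nodal basis functions $\varphi_i$. We set
\begin{gather*}
 U_{ad}^\rho=\{u\in W_\rho:\ \phi_1(\xi_i)\leq u(\xi_i)\leq\phi_2(\xi_i)\ \ \forall\,i\},\\
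 (u,v)_\rho=\sum_im_i\,u(\xi_i)v(\xi_i),\qquad m_i=\int_\G\varphi_i\,ds.
\end{gather*}
The associated norm satisfies $\|u\|_\G\leq\|u\|_\rho$ on $W_\rho$ by Jensen's inequality.

Let $G_h:L_2(\O)\to V_h^0$ and $S_h:W_\rho\to V_h$ be the Galerkin approximations of $G$ and $S$. The discrete conormal derivative $D_hg\in W_\rho$ of $G_hg$ is defined by
\begin{equation*}
 (D_hg,u)_\rho=a(v,G_hg)-(g,v)\qquad\forall\,u\in W_\rho,
\end{equation*}
where $v\in V_h$ is any extension of $u$. The choice $v=S_hu$ gives
\begin{equation}\label{eq:Transpose}
 (D_hg,u)_\rho=-(g,S_hu).
\end{equation}

Let $Y_*\subset L_2(\O)$ have dimension $N$ and orthogonal projection $Q_*$. We discretize the ultra weak state equation with the trial space $Y_*$ and the multiscale test space $G_hY_*$. Thus $y_*(u)\in Y_*$ is defined by
\begin{equation}\label{eq:DState}
 (y_*(u),g)=(f,G_hg)-(u,D_hg)_\rho\qquad\forall\,g\in Y_*.
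\end{equation}
By \eqref{eq:Transpose} we have $y_*(u)=Q_*y_h(u)$, where $y_h(u)=G_hf+S_hu$.

The discrete control $\bar u_*$ is the minimizer over $U_{ad}^\rho$ of the strictly convex function
\begin{equation*}
 \frac12\|y_*(u)\|^2+(u,D_hy_d)_\rho+\frac\gamma2\|u\|_\rho^2,
\end{equation*}
and the discrete state is $\bar y_*=y_*(\bar u_*)$. The optimality condition reads
\begin{equation}\label{eq:DVI}
 \big(\bar y_*-y_d,S_h(u-\bar u_*)\big)+\gamma(\bar u_*,u-\bar u_*)_\rho\geq0\qquad\forall\,u\in U_{ad}^\rho.
\end{equation}

\begin{remark}\label{rem:Online}\rm
By \eqref{eq:Transpose}, condition \eqref{eq:DVI} says that $\bar u_*=\Pi\big(\gamma^{-1}D_h(\bar y_*-y_d)\big)$ at the nodes. Substitution into \eqref{eq:DState} leaves $N$ equations for $\bar y_*$. They state that $\bar y_*$ minimizes the strongly convex function
\begin{equation*}
 \frac12\|g\|^2-(f,G_hg)+\max_{u\in U_{ad}^\rho}\Big[\big(u,D_h(g-y_d)\big)_\rho-\frac\gamma2\|u\|_\rho^2\Big]
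\end{equation*}
over $g\in Y_*$, where the maximum is computed node by node. After $N+1$ off-line solves on $\cT_h$, no further solve on $\cT_h$ is needed when $f$, $\gamma$, $\phi_1$ or $\phi_2$ changes.
\end{remark}

We will select $h$ by means of the estimator
\begin{equation*}
 \cR_{h,\rho}=\sum_i\min_{q\in V_h^d}
 \big(\|A\nabla S_h\varphi_i-q\|^2+\|\kappa S_h\varphi_i-\Div q\|^2\big)^{1/2}.
\end{equation*}
It can be computed off-line from the integrals of $A$, $A^2$, $\kappa$ and $\kappa^2$ against polynomials on the elements.

\begin{lemma}\label{lem:Estimator}
There is a constant $C_\flat$ depending only on $\O$ and $\alpha$ such that
\begin{equation*}
 \|(S-S_h)u\|\leq C_\flat\cR_{h,\rho}\|u\|_{L_\infty(\G)}\qquad\forall\,u\in W_\rho.
\end{equation*}
For fixed $\rho$ we have $\cR_{h,\rho}\to0$ as $h\downarrow0$.
\end{lemma}
\begin{proof}
For $v=S_h\varphi_i$, $q\in V_h^d$ and $z\in H^1_0(\O)$ we have
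\begin{equation*}
 a(v,z)=(A\nabla v-q,\nabla z)+(\kappa v-\Div q,z).
\end{equation*}
The estimate follows from \eqref{eq:Residual} by summing over $i$. As $h\downarrow0$, $S_h\varphi_i$ converges to $S\varphi_i$ in $H^1(\O)$. The field $A\nabla S\varphi_i$ has divergence $\kappa S\varphi_i$. Since $C^\infty(\bar\O)^d$ is dense in $H(\Div;\O)$, this field is a limit in $H(\Div;\O)$ of fields in $V_h^d$. So each of the finitely many terms tends to zero.
\end{proof}

\section{An Abstract Error Analysis}\label{sec:Analysis}
Our reference problem discretizes the control and keeps the exact state equation. Let $\bar u_\rho$ minimize
\begin{equation*}
 J_\rho(u)=\frac12\big[\|y(u)-y_d\|^2+\gamma\|u\|_\rho^2\big]
\end{equation*}
over $U_{ad}^\rho$, and let $\bar y_\rho=y(\bar u_\rho)$. We define
\begin{equation*}
 E_\rho=\tn(\bar y-\bar y_\rho,\bar u-\bar u_\rho)\tn,\qquad
 E_*=\sup_{u\in U_{ad}^\rho}\|y(u)-Q_*y(u)\|.
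\end{equation*}

\begin{lemma}\label{lem:Erho}
For every rough $A$ we have $E_\rho\to0$ as $\rho\downarrow0$.
\end{lemma}
\begin{proof}
The nodal interpolant $I_\rho u$ of an admissible Lipschitz control $u$ lies in $U_{ad}^\rho$ and converges uniformly to $u$. Also $\|I_\rho u\|_\rho^2=\int_\G I_\rho(u^2)\,ds$. Hence $J_\rho(I_\rho u)\to J(y(u),u)$ by \eqref{eq:Max}, and Lemma~\ref{lem:MinSeq} gives $\limsup J_\rho(\bar u_\rho)\leq J(\bar y,\bar u)$.

Since $I_\rho\phi_1\leq\bar u_\rho\leq I_\rho\phi_2$, the admissible control $\Pi\bar u_\rho$ differs from $\bar u_\rho$ by at most $C\rho$. By \eqref{eq:Max} the same is true of their states, so
\begin{equation*}
 J(y(\Pi\bar u_\rho),\Pi\bar u_\rho)\leq J_\rho(\bar u_\rho)+C\rho.
\end{equation*}
These pairs form a minimizing sequence, and Lemma~\ref{lem:MinSeq} applies.
\end{proof}

\begin{theorem}\label{thm:Abstract}
Let $e_S=C_\flat\Lambda\cR_{h,\rho}$, $e_h=e_S+\|(G-G_h)f\|$ and $C_0=\|Gf-y_d\|+\Lambda|\O|^{1/2}$. Then
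\begin{align}
 \tn(\bar y-\bar y_*,\bar u-\bar u_*)\tn&\leq E_\rho+E_*+2e_h+(2C_0e_S)^{1/2},\label{eq:Abstract1}\\
 \|y(\bar u_*)-\bar y_*\|&\leq E_*+e_h.\label{eq:Abstract2}
\end{align}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:Estimator} gives $\|y(u)-y_h(u)\|\leq e_h$ on $U_{ad}^\rho$. Since $\bar y_*=Q_*y_h(\bar u_*)$, this proves \eqref{eq:Abstract2}.

Let $v=\bar u_*-\bar u_\rho$. The optimality of $\bar u_\rho$ gives $(\bar y_\rho-y_d,Sv)+\gamma(\bar u_\rho,v)_\rho\geq0$. Adding \eqref{eq:DVI} with $u=\bar u_\rho$, we find
\begin{equation}\label{eq:Sum}
 \gamma\|v\|_\rho^2\leq(\bar y_\rho-\bar y_*,S_hv)+\big(\bar y_\rho-y_d,(S-S_h)v\big).
\end{equation}
The last term is at most $2C_0e_S$ by \eqref{eq:Max} and Lemma~\ref{lem:Estimator}. Moreover $S_hv=\bar y_*-\bar y_\rho+\zeta$, where
\begin{equation*}
 \zeta=(I-Q_*)y_h(\bar u_*)+y(\bar u_\rho)-y_h(\bar u_\rho),\qquad\|\zeta\|\leq E_*+2e_h.
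\end{equation*}
Therefore \eqref{eq:Sum} shows that $X=\tn(\bar y_\rho-\bar y_*,v)\tn$ satisfies $X^2\leq X\|\zeta\|+2C_0e_S$. Hence $X\leq\|\zeta\|+(2C_0e_S)^{1/2}$, and \eqref{eq:Abstract1} follows.
\end{proof}

The estimate \eqref{eq:Abstract2} ensures that the computed control produces nearly the computed state in the exact equation. When $A$ is not regular, this cannot be deduced from an estimate for the control in $L_2(\G)$.

\section{Application to Problems with Rough Coefficients}\label{sec:Rough}
\subsection{Coarse Meshes}
Let $0<H\leq\frac12$ and $\frac12\leq\mu\leq1$. Starting from a fixed triangulation of $\O$, we regularly subdivide every simplex $T$ that violates
\begin{equation}\label{eq:Grading}
 H_T\leq H^\mu\max(H,\delta_T)^{1-\mu},\qquad H_T={\rm diam}\,T,\quad\delta_T={\rm dist}(T,\G),
\end{equation}
until none is left. Hanging nodes are allowed. We take $Y_*$ to be the space of piecewise constant functions on the resulting partition, and write $(\bar y_H,\bar u_H)$ for the discrete solution.

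Let $\omega(x)=H^\mu\max(H,\delta(x))^{1-\mu}$. A simplex $T'$ that violates \eqref{eq:Grading} has $H_{T'}>H$. Since $\delta\leq\delta_{T'}+H_{T'}$ on $T'$, we have $\omega\leq2H_{T'}$ there. Each cell produced by subdivision therefore satisfies $\int_T\omega^{-d}dx\geq c$. Using $|\O_\tau|\leq C\tau$, we obtain
\begin{equation}\label{eq:Count}
 N\leq C+C\int_\O\omega^{-d}dx\leq
 \begin{cases}
 CH^{-d}&\text{if }\mu=1,\\
 CH^{-2}&\text{if }d=3,\ \mu=3/5,\\
 CH^{-1}|\ln H|&\text{if }d=2,\ \mu=1/2.
 \end{cases}
\end{equation}

\subsection{Error Estimates}
Let $L_H=1$ for $\mu>\frac12$ and $L_H=|\ln H|^{1/2}$ for $\mu=\frac12$.

\begin{lemma}\label{lem:Approx}
We have $E_*\leq C(\Lambda+\|f\|)L_HH^{1/2}$, where $C$ depends only on $\O$, $\alpha$, $\beta$ and $\mu$.
\end{lemma}
\begin{proof}
The Poincar\'e inequality on the cells gives $\|(I-Q_*)Gf\|\leq CH^\mu\|f\|$. Let $v=Su$ with $u\in U_{ad}^\rho$, so that $|v|\leq\Lambda$. The cells with $\delta_T<H$ are covered by $\O_{2H}\cup\G$, and they contribute at most $C\Lambda^2H$ to $\|v-Q_*v\|^2$.

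For $t>0$, take a cutoff $\zeta$ that equals $1$ on $\{t\leq\delta\leq2t\}$, vanishes outside $\{t/2<\delta<4t\}$ and satisfies $|\nabla\zeta|\leq2/t$. The equation $a(v,\zeta^2v)=0$ yields
\begin{equation*}
 \int_{\{t\leq\delta\leq2t\}}|\nabla v|^2dx\leq\frac{4\beta}\alpha\int_\O v^2|\nabla\zeta|^2dx\leq C\Lambda^2t^{-1}.
\end{equation*}
By \eqref{eq:Grading} and the Poincar\'e inequality, the remaining cells contribute at most
\begin{equation*}
 H^{2\mu}\int_{\{\delta\geq H\}}\delta^{2-2\mu}|\nabla v|^2dx
 \leq C\Lambda^2H^{2\mu}\sum_{j\geq0,\ 2^jH\leq{\rm diam}\,\O}(2^jH)^{1-2\mu}\leq C\Lambda^2L_H^2H.\qedhere
\end{equation*}
\end{proof}

\begin{theorem}\label{thm:MS}
Let $A$ be any rough coefficient matrix. Given $H$ and $\rho$, refine $\cT_h$ until $\cR_{h,\rho}\leq H$. This takes finitely many steps, and then
\begin{equation}\label{eq:MS}
 \tn(\bar y-\bar y_H,\bar u-\bar u_H)\tn+\|y(\bar u_H)-\bar y_H\|
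 \leq C_\dag L_HH^{1/2}+E_\rho+3\|(G-G_h)f\|,
\end{equation}
where $C_\dag$ depends only on $\O$, $\alpha$, $\beta$, $\mu$, $\Lambda$, $\|f\|$ and $\|y_d\|$. The right side tends to zero as $H,\rho\downarrow0$ in any manner. Its first term is $O(N^{-1/4})$ for $d=3$, $\mu=3/5$, and $O(N^{-1/2}\ln N)$ for $d=2$, $\mu=1/2$.
\end{theorem}
\begin{proof}
The refinement stops by Lemma~\ref{lem:Estimator}, and \eqref{eq:MS} follows from Theorem~\ref{thm:Abstract} and Lemma~\ref{lem:Approx}. The last two terms tend to zero by Lemma~\ref{lem:Erho} and the convergence of the Galerkin method, since $h\leq\rho$. The rates follow from \eqref{eq:Count} and the bound $N\geq cH^{1-d}$, which holds because the cells touching $\G$ have diameter at most $H$.
\end{proof}

\section{Negative Results}\label{sec:Negative}
In this section $\O$ and $\gamma>0$ are arbitrary, and
\begin{equation}\label{eq:Data}
 \kappa=0,\qquad f=0,\qquad\phi_1=0,\qquad\phi_2=2.
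\end{equation}
Except in Theorem~\ref{thm:Width} we take $y_d=1$, and we write $\bar u(A)$ for the optimal control. Let $\cA$ be the set of regular symmetric matrices $A\in C(\bar\O)^{d\times d}$ with $|A-I|\leq\frac12$ in $\O$ and $A=I$ on $\G$. We have
\begin{equation}\label{eq:Nonzero}
 \bar u(A)\neq0\qquad\forall\,A\in\cA.
\end{equation}
Indeed, $\bar u=0$ would force $\bar y=0$ by regularity, whereas $J(c,c)<J(0,0)$ for small constants $c>0$.

\subsection{Boundary Layers}
For each side $F$ of $\G$ (an edge or a face), let $n_F$ be the inner unit normal, let $e_F$ be a fixed unit tangent vector, and let $r_F=x\cdot e_F$. The next lemma says that a small change of the Laplacian near $\G$ allows the cheap control $1-w$ to produce nearly the state $1$. It is proved in Appendix~\ref{app:Layer}.

\begin{lemma}\label{lem:Layer}
Let $\ep,\tau\in(0,1]$. There exist functions $s_F\in C_c^\infty(\O_\tau)$ with disjoint supports and $|s_F|\leq\ep$, and a function $w\in C^\infty(\bar\O)$ that vanishes near $\O\setminus\O_\tau$, such that, with $P=\frac12\sum_Fs_F^2\,n_Fn_F^t$,
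\begin{gather}
 0\leq1-w\leq2\ \text{ on }\G,\qquad\|1-w\|_\G\leq\ep,\label{eq:L1}\\
 \|w\|+\|\delta\nabla w\|\leq\ep,\label{eq:L2}\\
 \big|\big((I+P)\nabla w,\nabla z\big)\big|\leq\ep\|\nabla z\|\qquad\forall\,z\in H^1_0(\O).\label{eq:L3}
\end{gather}
\end{lemma}

We will also use a commutator estimate. For a bounded matrix $B$, a Lipschitz function $\zeta$ and $z\in H^1_0(\O)$, Hardy's inequality $\|z/\delta\|\leq C\|\nabla z\|$ gives
\begin{align}\label{eq:Commutator}
 \big|(B\nabla(\zeta v),\nabla z)-(B\nabla v,\nabla(\zeta z))\big|
 &=\big|(vB\nabla\zeta,\nabla z)-(B\nabla v,z\nabla\zeta)\big|\\
 &\leq C\|B\|_{L_\infty}\|\nabla\zeta\|_{L_\infty}\big(\|v\|+\|\delta\nabla v\|\big)\|\nabla z\|,\notag
\end{align}
where the norms of $v$ need only be taken over the support of $\zeta$.

Suppose that $|A-I|\leq\frac12$ and $\|(A-I-P)\nabla w\|\leq\ep$. Then $|a(w,z)|\leq2\ep\|\nabla z\|$ by \eqref{eq:L3}. From \eqref{eq:Residual}, \eqref{eq:L2} and \eqref{eq:Commutator} we obtain
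\begin{equation}\label{eq:Cheap}
 \|S_A(vw)\|\leq C\ep\|v\|_{W^1_\infty(\O)}\qquad\forall\,v\in W^1_\infty(\O).
\end{equation}

Next we realize $I+P$ as the local average of a coefficient that is equivalent to $I$ under a change of variables.

\begin{lemma}\label{lem:Flow}
Let $s_F$ and $P$ be as in Lemma~\ref{lem:Layer}. For all small $\eta>0$ there is a smooth volume preserving diffeomorphism $\Phi^\eta$ of $\R^d$, equal to the identity outside $\bigcup_F{\rm supp}\,s_F$, such that $R^\eta=(D\Phi^\eta)^{-1}(D\Phi^\eta)^{-t}-I-P$ satisfies
\begin{equation}\label{eq:Reta}
 R^\eta=\sum_F\Big[\frac{s_F^2}2\cos\Big(\frac{2r_F}\eta\Big)n_Fn_F^t
 -s_F\cos\Big(\frac{r_F}\eta\Big)(n_Fe_F^t+e_Fn_F^t)\Big]+O(\eta)
\end{equation}
uniformly in $\O$. Moreover $|D\Phi^\eta-I|\leq2\ep$ and $|R^\eta|\leq2\ep$.
\end{lemma}
\begin{proof}
The supports are disjoint, so we treat one side and drop the subscript. Let $\psi=\eta^2s\cos(r/\eta)$, and let $\Phi^\eta$ be the time one flow of the divergence free field $V=(\p_n\psi)e-(\p_e\psi)n$. With $b=s\cos(r/\eta)$ we have
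\begin{equation*}
 V=O(\eta),\qquad V\cdot e=O(\eta^2),\qquad DV=b\,ne^t+O(\eta).
\end{equation*}
Along a trajectory, $s$ and $r/\eta$ change by $O(\eta)$ in unit time, and hence so does $b$. Since $(ne^t)^2=0$, the variational equation gives $D\Phi^\eta=I+b\,ne^t+O(\eta)$. Therefore
\begin{equation*}
 (D\Phi^\eta)^{-1}(D\Phi^\eta)^{-t}=I-b(ne^t+en^t)+b^2nn^t+O(\eta).
\end{equation*}
This is \eqref{eq:Reta}, and the two bounds follow for small $\eta$.
\end{proof}

We now fix a sequence of layers. Let $\ep_j=2^{-j-4}$ for $j\geq1$, and let $\tau_1=1$. Given $\tau_j$, take $P_j$ and $w_j$ from Lemma~\ref{lem:Layer} with $(\ep,\tau)=(\ep_j,\tau_j)$. Then choose $\tau_{j+1}<\tau_j/2$ so that
\begin{equation}\label{eq:Nested}
 \O_{\tau_{j+1}}\cap{\rm supp}\,P_j=\emptyset,\qquad\|\nabla w_j\|_{L_2(\O_{\tau_{j+1}})}\leq\ep_j.
\end{equation}
Thus $\nabla w_j$ vanishes on the earlier layers and is small on the union of the later ones.

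\subsection{Standard Finite Element Methods}
In this subsection $\cT_\rho$ is any triangulation of $\O$ with mesh size $\rho$, $\cT_h$ equals $\cT_\rho$ or refines it, and $V_h$ is the Lagrange space of a fixed degree $k\geq1$ on $\cT_h$. The operator $S_h$ is defined on $V_h|_\G$, and all integrals are exact. A \emph{standard method} finds the minimizer $\bar u_h$ of $J(S_hu,u)$ over a closed convex subset of $V_h|_\G$ that contains $U_{ad}^\rho$, and sets $\bar y_h=S_h\bar u_h$.

We consider uniformly shape regular families of such meshes for which
\begin{equation}\label{eq:Algebraic}
 h_{\min}=\min_{T\in\cT_h}{\rm diam}\,T\geq c\rho^m\qquad\text{for some }c>0,\ m\geq1.
\end{equation}
The basic example is $\cT_h=\cT_\rho$ with quasi-uniform meshes.

\begin{theorem}\label{thm:Wrong}
Assume \eqref{eq:Data} and $y_d=1$. There exists $A\in\cA$, smooth in $\O$, such that $\bar u(A)=\bar u(I)\neq0$, while every standard method on every shape regular family satisfying \eqref{eq:Algebraic} gives
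\begin{equation*}
 \lim_{\rho\downarrow0}\big(\|\bar y_h-1\|+\|\bar u_h\|_\G\big)=0.
\end{equation*}
\end{theorem}
\begin{proof}
Choose a strictly decreasing sequence $\rho_j\to0$ in $(0,1)$ with $\rho_j\|w_j\|_{C^2(\bar\O)}\leq\ep_j$. Let $\Phi_j^\eta$ and $R_j^\eta$ be given by Lemma~\ref{lem:Flow} for the $j$th layer.

Let $q$ be a smooth vector field, $z_h\in V_h$ and $T\in\cT_h$. Integration by parts in the direction $e_F$, followed by inverse and trace estimates for polynomials, gives
\begin{equation*}
 \Big|\int_T\cos(lr_F/\eta)\,q\cdot\nabla z_h\,dx\Big|
 \leq C\eta h_{\min}^{-1}\|q\|_{C^1(\bar\O)}\|\nabla z_h\|_{L_1(T)}\qquad(l=1,2).
\end{equation*}
In view of \eqref{eq:Reta}, it follows that
\begin{equation}\label{eq:Unseen}
 |(R_j^\eta\nabla w_j,\nabla z_h)|\leq C\,C_j\,\eta\,h_{\min}^{-1}\|\nabla z_h\|\qquad\forall\,z_h\in V_h.
\end{equation}
Here $C_j$ depends only on the $j$th layer, and $C$ only on $\O$, $k$ and the shape regularity. We fix a small $\eta_j$ with $C_j\eta_j\leq\ep_j\rho_{j+1}^j$ and define
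\begin{equation*}
 A=I+\sum_j(P_j+R_j^{\eta_j}),\qquad\Phi={\rm id}+\sum_j(\Phi_j^{\eta_j}-{\rm id}).
\end{equation*}

We first identify the continuous problem. The layers are disjoint and accumulate only at $\G$, and $|A-I|\leq3\ep_j$ on the $j$th layer. So $A$ is smooth in $\O$, continuous on $\bar\O$ and equal to $I$ on $\G$. The second series converges in $C^1$, and $|D\Phi-I|\leq1/16$. Hence $\Phi$ is a volume preserving $C^1$ diffeomorphism of $\R^d$ that fixes every point outside $\O$, and $A=(D\Phi)^{-1}(D\Phi)^{-t}$. A change of variables gives $a(v\circ\Phi,z\circ\Phi)=(\nabla v,\nabla z)$. Consequently
\begin{equation*}
 S_Au=(S_Iu)\circ\Phi,\qquad\|S_Au\|=\|S_Iu\|,\qquad J(S_Au,u)=J(S_Iu,u).
\end{equation*}
This proves $A\in\cA$ and $\bar u(A)=\bar u(I)$.

We turn to the discrete problem. Let $\rho_{j+1}<\rho\leq\rho_j$ with $j\geq m$, so that $h_{\min}\geq c\rho_{j+1}^j$. From \eqref{eq:L3}, \eqref{eq:Nested} and \eqref{eq:Unseen} we obtain
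\begin{equation*}
 |a(w_j,z_h)|\leq C\ep_j\|\nabla z_h\|\qquad\forall\,z_h\in V_h^0,
\end{equation*}
with $C$ independent of $j$. The $P_1$ interpolant $v$ of $w_j$ on $\cT_\rho$ satisfies $\|v-w_j\|_{W^1_\infty(\O)}\leq C\ep_j$, so the same bound holds for $a(v,z_h)$. Taking $z_h=v-S_hv$ and using \eqref{eq:L2}, we find $\|S_hv\|\leq C\ep_j$.

By \eqref{eq:L1}, the control $u=(1-v)|_\G$ lies in $U_{ad}^\rho$ and $\|u\|_\G\leq C\ep_j$. Since $S_hu=1-S_hv$, we conclude that
\begin{equation*}
 \|\bar y_h-1\|^2+\gamma\|\bar u_h\|_\G^2\leq2J(S_hu,u)\leq C(1+\gamma)\ep_j^2.
\end{equation*}
Finally, $j\to\infty$ as $\rho\downarrow0$.
\end{proof}

\begin{remark}\rm
The discrete optimal cost tends to zero. The true cost of the computed controls tends to $|\O|/2$, which is the cost of applying no control. The proof applies without change to the problem with no control constraints.
\end{remark}

\subsection{Methods Based on Linear Information}
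A \emph{method based on linear information} is a sequence of maps $\cM_n:\cA\to L_2(\G)$ with the following property. For each $n$ and $A$ there is a finite set $\cF(n,A)$ of bounded linear functionals on $C(\bar\O)^{d\times d}$ such that
\begin{equation*}
 A'\in\cA\ \text{ and }\ \ell(A')=\ell(A)\ \ \forall\,\ell\in\cF(n,A)\quad\Longrightarrow\quad\cM_n(A')=\cM_n(A).
\end{equation*}
Point values of $A$ and entries of stiffness matrices are such functionals. The definition covers every deterministic procedure that requests finitely many of them, possibly adaptively, before returning its $n$th answer. In particular it covers standard methods with any prescribed relation between $h$ and $\rho$, and multiscale methods built from a prescribed sequence of fine mesh stiffness matrices.

\begin{theorem}\label{thm:NoMethod}
Assume \eqref{eq:Data} and $y_d=1$. For every method based on linear information there exists $A\in\cA$ such that $\cM_n(A)$ does not converge to $\bar u(A)$ in $L_2(\G)$.
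\end{theorem}
\begin{proof}
We need two preliminary facts. Let $A$ and $A'$ be symmetric, within $\frac12$ of $I$, and equal outside a compact set $K\subset\O$. By the interior estimate of Meyers \cite{Meyers}, there is $p>2$ depending only on $d$ such that $\|\nabla S_Au\|_{L_p(K)}\leq C_K\|S_Au\|$. We apply \eqref{eq:Residual} for $A'$ with $v=S_Au$ and obtain
\begin{equation}\label{eq:Perturb}
 \|S_{A'}u-S_Au\|\leq C_K\|A'-A\|_{L_q(\O)}\|S_Au\|,\qquad\frac1p+\frac1q=\frac12.
\end{equation}
Let $\cC$ be the space of continuous symmetric matrix fields with compact support in $\O$. By \eqref{eq:Perturb}, every member of $I+\cC$ within $\frac12$ of $I$ belongs to $\cA$.

Secondly, for a finite set $\cF$ of functionals there are fields $X_\ell\in\cC$ such that $T_\cF R=\sum_{\ell\in\cF}\ell(R)X_\ell$ satisfies
\begin{equation}\label{eq:Correct}
 \ell(R-T_\cF R)=0\qquad\forall\,R\in\cC,\ \ell\in\cF.
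\end{equation}
To see this, take a family dual to a maximal subset of $\cF$ that is linearly independent on $\cC$, and set the other $X_\ell$ to zero.

Suppose now that the method converges for all $A\in\cA$. Start from $A_0=I$, $\cF_0=\emptyset$ and $n_0=0$. We construct $A_j,\hat A_j\in\cA\cap(I+\cC)$, integers $n_j>n_{j-1}$ and sets $\cF_j=\cF_{j-1}\cup\cF(n_j,\hat A_j)$ such that
\begin{gather}
 \|A_j-A_{j-1}\|_{L_\infty}\leq5\ep_j,\qquad\|S_{A_j}\|<\|S_I\|+1,\qquad
 \|\cM_{n_j}(\hat A_j)\|_\G\leq C\ep_j,\label{eq:Ind1}\\
 \ell(\hat A_j)=\ell(A_{j-1})\quad\forall\,\ell\in\cF_{j-1},\qquad
 \ell(A_j)=\ell(\hat A_j)\quad\forall\,\ell\in\cF_j.\label{eq:Ind2}
\end{gather}
All matrices below stay within $\frac12$ of $I$, because $\sum_j5\ep_j=5/16$.

\emph{Construction of $\hat A_j$.} Take $P$ and $w$ from Lemma~\ref{lem:Layer} with $\ep=\ep_j$, and put $A'=A_{j-1}-T_{\cF_{j-1}}P$. Each functional is a finite measure and $\bigcap_\tau\O_\tau=\emptyset$, so $\ell(P)\to0$ as $\tau\downarrow0$. By \eqref{eq:Perturb} we can therefore choose $\tau$ so small that
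\begin{equation*}
 A'=I\ \text{ in }\O_\tau,\qquad\|A'-A_{j-1}\|_{L_\infty}\leq\ep_j,\qquad\|S_{A'}\|<\|S_I\|+1.
\end{equation*}
The matrix $\hat A_j=A'+P$ satisfies the first part of \eqref{eq:Ind2} by \eqref{eq:Correct}. For this coefficient the control $1-w$ has cost at most $C\ep_j^2$, by \eqref{eq:L1} and \eqref{eq:Cheap} with $v=1$. Hence $\|\bar u(\hat A_j)\|_\G\leq C\ep_j$, where $C$ depends only on $\O$ and $\gamma$. The convergence of the method for $\hat A_j$ provides $n_j$, and with it $\cF_j$.

\emph{Construction of $A_j$.} Let $R^\eta$ be given by Lemma~\ref{lem:Flow} for this $P$. Since $A'=I$ in $\O_\tau$, the change of variables $\Phi^\eta$ transforms $A'$ into $\hat A_j+R^\eta$. Thus
\begin{equation}\label{eq:SameNorm}
 \|S_{\hat A_j+R^\eta}\|=\|S_{A'}\|\qquad\text{for all small }\eta.
\end{equation}
Let $\theta>0$. Choose a compact Lebesgue null set outside which the singular part of each $\ell\in\cF_j$ has total variation at most $\theta$. Let $\chi:\bar\O\to[0,1]$ be continuous, vanish on this set, and satisfy $\|1-\chi\|_{L_q(\O)}\leq\theta$. We apply \eqref{eq:Reta} and the Riemann--Lebesgue lemma to the absolutely continuous parts, and find that $|\ell(\chi R^\eta)|\leq C\theta$ for all $\ell\in\cF_j$ once $\eta$ is small. Define
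\begin{equation*}
 A_j=\hat A_j+\chi R^\eta-T_{\cF_j}(\chi R^\eta).
\end{equation*}
The second part of \eqref{eq:Ind2} holds by \eqref{eq:Correct}. The difference $A_j-(\hat A_j+R^\eta)$ is $O(\theta)$ in $L_q(\O)$, and it is supported in a compact set independent of $\theta$ and $\eta$. For small $\theta$, \eqref{eq:Perturb} and \eqref{eq:SameNorm} give $\|S_{A_j}\|<\|S_I\|+1$. We also have $|T_{\cF_j}(\chi R^\eta)|\leq\ep_j$ for small $\theta$, which completes \eqref{eq:Ind1}.

\emph{Conclusion.} The $A_j$ converge uniformly to a matrix $A$. By \eqref{eq:Residual}, $S_{A_j}u\to S_Au$ for each $u\in H^{1/2}(\G)$. Hence $\|S_A\|\leq\|S_I\|+1$ and $A\in\cA$. By \eqref{eq:Ind2} we have $\ell(A)=\ell(\hat A_j)$ for all $\ell\in\cF_j$. Therefore $\cM_{n_j}(A)=\cM_{n_j}(\hat A_j)\to0$. Convergence of the method for $A$ then contradicts \eqref{eq:Nonzero}.
\end{proof}

\begin{remark}\rm
The method of Theorem~\ref{thm:MS} escapes this obstruction because $\cR_{h,\rho}$ uses exact integrals of $A^2$. By Theorem~\ref{thm:NoMethod}, they cannot be replaced by quadrature unless more is known about $A$.
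\end{remark}

\subsection{Optimality of the Multiscale Method}
\begin{theorem}\label{thm:Width}
Assume \eqref{eq:Data}, and let $A=I+\sum_jP_j$, which is continuous on $\bar\O$.
\begin{enumerate}
\item[(i)] If $y_d=Sv$ with $v:\G\to[0,1]$ Lipschitz, then $(\bar y,\bar u)=(y_d,0)$. For $v\neq0$ the minimum of \eqref{eq:J} is not attained in $\bK$.
\item[(ii)] There is $c>0$ such that for every $N\geq1$ and every $N$-dimensional space $Y\subset L_2(\O)$, some target $0\leq y_d\leq1$ gives
\begin{equation*}
 \inf_{g\in Y}\|\bar y-g\|\geq cN^{-1/(2d-2)}.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
Extend $v$ to a Lipschitz function on $\bar\O$. By \eqref{eq:L1}, the controls $v(1-w_j)$ are admissible and tend to zero in $L_2(\G)$. By \eqref{eq:Nested} we have $\|(A-I-P_j)\nabla w_j\|\leq\ep_j$, so their states tend to $Sv$ by \eqref{eq:Cheap}. This proves (i).

For (ii), let $M=2N$. Choose $M$ disjoint balls $B(x_i,2r)$ centered on one side, each meeting $\O$ in a half ball, with $r=cM^{-1/(d-1)}$. Let $v_i:\G\to[0,1]$ be Lipschitz, equal to $1$ in $B(x_i,r)$ and equal to $0$ outside $B(x_i,2r)$. By \eqref{eq:Max} and the boundary H\"older estimate \cite[Theorem~8.27]{GT}, there is $\theta\in(0,1)$ independent of $M$ such that $Sv_i\geq7/8$ on $D_i=\O\cap B(x_i,\theta r)$.

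Let $\pi g\in\R^M$ be the vector of the averages of $g$ over the sets $D_i$, and let $X$ be the matrix with columns $\pi Sv_i$. Its entries are nonnegative, its row sums are at most $1$, and its diagonal entries are at least $7/8$. Each row of $X-I$ thus has length at most $1/4$, and $\|X-I\|_{\rm F}\leq\sqrt M/4$ in the Frobenius norm.

The orthogonal projection $Q$ of $\R^M$ onto $(\pi Y)^\perp$ has rank at least $M/2$, so
\begin{equation*}
 \|QX\|_{\rm F}\geq\sqrt{M/2}-\sqrt M/4\geq\tfrac25\sqrt M.
\end{equation*}
The mean of $|QXb|^2$ over $b\in\{-1,1\}^M$ is $\|QX\|_{\rm F}^2$. Each such vector is a difference of two vectors in $\{0,1\}^M$. Hence some $b\in\{0,1\}^M$ satisfies $|QXb|\geq\sqrt M/5$. For $y_d=S(\sum_ib_iv_i)$ and any $g\in Y$, part (i) yields
\begin{equation*}
 \|\bar y-g\|^2\geq|D_1|\,|Xb-\pi g|^2\geq|D_1|\,|QXb|^2\geq cr^dM\geq cN^{-1/(d-1)}.\qedhere
\end{equation*}
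\end{proof}

\begin{remark}\label{rem:NoRate}\rm
The term $E_\rho$ in \eqref{eq:MS} does not tend to zero uniformly in $A$. Take $y_d=1$ and $A=I+P_j$, and let $j\to\infty$. Then $\bar u(A)\to0$ by \eqref{eq:L1} and \eqref{eq:Cheap}. For fixed $\rho$, on the other hand, $S_A\to S_I$ on $W_\rho$, so $\bar u_\rho$ tends to its counterpart for the Laplacian. By Lemma~\ref{lem:Erho},
\begin{equation*}
 \liminf_{\rho\downarrow0}\ \sup_{A\in\cA}E_\rho\geq\gamma^{1/2}\|\bar u(I)\|_\G>0.
\end{equation*}
For Neumann control the corresponding term is $O(\rho^{1/2})$ uniformly in $A$ (cf. \cite{BS}).
\end{remark}

\section{Concluding Remarks}\label{sec:Conclusions}
The $L_2(\G)$ cost of reaching a state by Dirichlet control depends on the fine structure of the elliptic measure. A mesh that averages the coefficient can change this structure enough to make the control cost disappear in the limit. The criterion $\cR_{h,\rho}\leq H$ prevents this. The maximum principle and interior energy estimates then take the place of the missing regularity, and no discrete maximum principle is needed.

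The control mesh must resolve the coefficient (Remark~\ref{rem:NoRate}), so evaluating the $N$ on-line equations of Remark~\ref{rem:Online} involves a sum over the fine boundary nodes. We have not tried to reduce the off-line cost by localizing the test functions or the estimator. We also leave open the question of which moduli of continuity of $A$ guarantee the convergence of standard methods.

\appendix
\section{Construction of the Boundary Layers}\label{app:Layer}
We prove Lemma~\ref{lem:Layer} by solving a periodic problem first. Let $\T=\R/\mathbb Z$ and $Z=\T\times(0,\infty)$, with coordinates $(r,t)$. Let $\mathcal V$ be the Hilbert space of functions with $\nabla z\in L_2(Z)$ and $z(\cdot,0)=0$. Hardy's inequality holds in $\mathcal V$, and hence so does \eqref{eq:Commutator} with $\delta=t$.

For $s\in C_c^\infty(Z)$, let $B_s={\rm diag}(1,1+s^2/2)$ and define $\theta_s\in\mathcal V$ by
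\begin{equation}\label{eq:Cell}
 \int_ZB_s\nabla\theta_s\cdot\nabla z=-\frac12\int_Zs^2\p_tz\qquad\forall\,z\in\mathcal V.
\end{equation}
The function $\theta_s$ is smooth up to $t=0$. For large $t$ it is harmonic with finite energy, so its Fourier series shows that it tends to a constant and that its derivatives decay, both exponentially. The function $g_s=t+\theta_s$ solves $\Div(B_s\nabla g_s)=0$. It is nonnegative by the maximum principle, and therefore
\begin{equation*}
 k_s=\p_tg_s(\cdot,0)\geq0.
\end{equation*}

Let $U$ be a finite energy solution of $\Div(B_s\nabla U)=0$ with smooth boundary values. It tends to a constant $U_\infty$ in the same way. The integral $\int_\T(1+s^2/2)(U\p_tg_s-g_s\p_tU)\,dr$ is independent of $t$, which gives
\begin{equation}\label{eq:Poisson}
 U_\infty=\int_\T U(r,0)k_s(r)\,dr.
\end{equation}
In particular $\int_\T k_s\,dr=1$.

\begin{lemma}\label{lem:Product}
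Let $s,\sigma\in C_c^\infty(Z)$ and $\sigma_n(r,t)=\sigma(nr,nt)$ for $n\in\mathbb N$. Then
\begin{equation*}
 \lim_{n\to\infty}\|k_{s+\sigma_n}-k_s\,k_\sigma(n\,\cdot)\|_{L_2(\T)}=0.
\end{equation*}
\end{lemma}
\begin{proof}
Constants may depend on $s$ and $\sigma$. Choose $t_0>0$ such that $s=\sigma=0$ for $t\leq t_0$. Let $\zeta(r,t)=k_s(r)\vartheta(t)$, where $\vartheta$ is smooth, equals $1$ for $t\leq t_0/2$ and vanishes for $t\geq t_0$. We take $n\geq2$ so large that $\sigma_n$ is supported in $\{t<t_0/2\}$. By scaling, $\theta_{\sigma_n}=n^{-1}\theta_\sigma(n\,\cdot)$. Hence $\nabla\theta_{\sigma_n}$ is bounded uniformly in $n$, and
\begin{equation}\label{eq:Scaling}
 \|\theta_{\sigma_n}\|_{L_\infty(Z)}+\|t\nabla\theta_{\sigma_n}\|_{L_2(Z)}\leq C/n.
\end{equation}

Let $v=\theta_{s+\sigma_n}-\theta_s-\zeta\theta_{\sigma_n}\in\mathcal V$. The function to be estimated is $\p_tv(\cdot,0)$. Since $s$ and $\sigma_n$ have disjoint supports, \eqref{eq:Cell} gives, for $z\in\mathcal V$,
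\begin{equation*}
 \int_ZB_{s+\sigma_n}\nabla v\cdot\nabla z
 =-\frac12\int_Z\sigma_n^2\,\p_tg_s\,\p_tz-\int_ZB_{\sigma_n}\nabla(\zeta\theta_{\sigma_n})\cdot\nabla z.
\end{equation*}
By \eqref{eq:Commutator} and \eqref{eq:Scaling}, the last integral differs by at most $Cn^{-1}\|\nabla z\|_{L_2(Z)}$ from
\begin{equation*}
 \int_ZB_{\sigma_n}\nabla\theta_{\sigma_n}\cdot\nabla(\zeta z)=-\frac12\int_Z\sigma_n^2\,k_s\,\p_tz.
\end{equation*}
On the support of $\sigma_n$ we have $|\p_tg_s-k_s|\leq C/n$. The choice $z=v$ therefore yields $\|\nabla v\|_{L_2(Z)}\leq C/n$.

In the strip $Z_n=\T\times(0,t_0/n)$ the three functions $\theta_{s+\sigma_n}$, $\theta_s$ and $\theta_{\sigma_n}$ are harmonic. Hence $\Delta v=-2k_s'\,\p_r\theta_{\sigma_n}-k_s''\,\theta_{\sigma_n}$ is bounded there uniformly in $n$. We multiply $\Delta v$ by $(1-nt/t_0)\p_tv$ and integrate by parts, using $v(\cdot,0)=0$:
\begin{equation*}
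 \int_\T|\p_tv(r,0)|^2dr=\frac n{t_0}\int_{Z_n}\big(|\p_tv|^2-|\p_rv|^2\big)
 -2\int_{Z_n}\Big(1-\frac{nt}{t_0}\Big)\p_tv\,\Delta v\leq\frac Cn.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:Profile}
For any $\ep>0$ and $0<\ep'\leq\frac14$ there exist $s\in C_c^\infty(Z)$ with $|s|\leq\ep$ and a smooth finite energy solution of $\Div(B_s\nabla U)=0$ such that
\begin{equation*}
 0\leq U(\cdot,0)\leq2,\qquad\|U(\cdot,0)\|_{L_2(\T)}^2\leq4\ep',\qquad U_\infty=1.
\end{equation*}
\end{lemma}
\begin{proof}
We first find $\sigma$ with $|\sigma|\leq\ep$ and $k_\sigma\not\equiv1$. Let $\psi=e^{-2\pi t}\cos2\pi r$. Since $\psi$ is harmonic, $\int_Z\nabla\theta_\sigma\cdot\nabla\psi=0$. Testing the differential equation for $\theta_\sigma$ with $\psi$ therefore gives
\begin{equation*}
 \int_\T(k_\sigma-1)\cos2\pi r\,dr=\pi\int_Z\sigma^2(1+\p_t\theta_\sigma)\psi.
\end{equation*}
Take $\sigma=\lambda\sigma_0$, where $\sigma_0\neq0$ is supported in $\{\psi>0\}$. Then $\|\nabla\theta_\sigma\|_{L_2(Z)}=O(\lambda^2)$ by \eqref{eq:Cell}. The right side equals $\pi\lambda^2\int_Z\sigma_0^2\psi+O(\lambda^4)$, which is positive for small $\lambda>0$.

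Fix such a $\sigma$. By the Cauchy--Schwarz inequality, $\varrho=\int_\T\sqrt{k_\sigma}\,dr<1$. Lemma~\ref{lem:Product} and the weak convergence of $\sqrt{k_\sigma(n\,\cdot)}$ to $\varrho$ show that, for every $s$,
\begin{equation*}
 \lim_{n\to\infty}\int_\T\sqrt{k_{s+\sigma_n}}\,dr=\varrho\int_\T\sqrt{k_s}\,dr.
\end{equation*}
If $|s|\leq\ep$, then $|s+\sigma_n|\leq\ep$ for large $n$, because the supports are disjoint. Starting from $s=0$, we reach in finitely many steps a function $s$ with $|s|\leq\ep$ and $\int_\T\sqrt{k_s}\,dr\leq\ep'$.

Let $\chi:\T\to[0,1]$ be smooth, with $\chi=0$ where $k_s\leq1$ and $\chi=1$ where $k_s\geq4$. Then
\begin{equation*}
 \int_\T\chi^2dr\leq\int_\T\sqrt{k_s}\,dr\leq\ep',\qquad
 \int_\T(1-\chi)k_s\,dr\leq2\int_\T\sqrt{k_s}\,dr\leq\frac12.
\end{equation*}
By \eqref{eq:Poisson}, the solution with boundary values $\chi/\int_\T\chi k_s\,dr$ has the required properties.
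\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Layer}]
Take $s$ and $U$ from Lemma~\ref{lem:Profile} with $4\ep'|\G|\leq\ep^2/9$. Let $t_F$ be the inward normal coordinate that vanishes on the side $F$.

Choose smooth cutoffs $\zeta_F,\tilde\zeta_F:\bar\O\to[0,1]$ with $\tilde\zeta_F=1$ near ${\rm supp}\,\zeta_F$ and $\|1-\sum_F\zeta_F\|_\G\leq\ep/3$. We take them to be supported in a prism over a compact subset of the relative interior of $F$. The heights of the prisms are less than $\tau$, and so small that the prisms are disjoint and lie in $\O$ apart from their bases. Define
\begin{equation*}
 W_F=1-U(nr_F,nt_F),\qquad w=\sum_F\zeta_FW_F,\qquad s_F=\tilde\zeta_F\,s(nr_F,nt_F).
\end{equation*}
The conditions on the supports and the bound $|s_F|\leq\ep$ hold for every $n$.

On $F$ we have $1-w=(1-\zeta_F)+\zeta_FU(nr_F,0)\in[0,2]$. By periodicity, $\limsup_{n\to\infty}\|1-w\|_\G\leq2\ep/3$. This gives \eqref{eq:L1} for large $n$.

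On the prism we have $\delta\leq t_F$. The exponential decay of $1-U$ and $\nabla U$ shows that $W_F$ and $\delta\nabla W_F$ are $O(n^{-1/2})$ in $L_2$ there. This gives \eqref{eq:L2} for large $n$.

Finally, $\Div((I+P)\nabla W_F)=0$ near the support of $\zeta_F$, so $((I+P)\nabla W_F,\nabla(\zeta_Fz))=0$ for all $z\in H^1_0(\O)$. By \eqref{eq:Commutator}, the left side of \eqref{eq:L3} is at most $Cn^{-1/2}\|\nabla z\|$. Hence \eqref{eq:L3} also holds for large $n$.
\end{proof}

\end{document}
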